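# Growth Thresholds for Asynchronous Broadcast-Based Convex Optimization over a Growing Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Nedić's asynchronous broadcast algorithm, in which each agent's stepsize is the reciprocal of its own update count, on a network that agents keep joining and never leave. The network is connected, its degrees are bounded, and its link reliabilities are bounded away from zero. The objectives are i.i.d. convex functions with bounded subgradients on a compact convex set, and newcomers start at arbitrary feasible points. The error is the squared distance to the minimizers of the mean objective, averaged over the $m(t)$ agents present at time $t$.

Suppose that $m(t+1)/m(t)\to1$. We prove that the error vanishes in expectation if $m(t)/\log t\to\infty$, and almost surely if $m(t)/(\log t\log\log t)\to\infty$. A scalar quadratic example shows that, on every such network, the condition $m(t+1)/m(t)\to1$ is necessary. When the gaps between arrivals are nondecreasing, it shows that the other two conditions are necessary as well. Thus the algorithm tolerates every polynomial growth rate, but it fails if the network grows too slowly.

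## I. INTRODUCTION

The broadcast algorithm of Nedić [17] minimizes a sum of convex functions over a wireless network with unreliable links. It combines the broadcast scheme of [1] with subgradient steps of size $1/\Gamma$, where $\Gamma$ counts the updates of the agent taking the step (see also [2], [18]). On a fixed connected network, the iterates converge almost surely to an optimal point [17, Proposition 1].

An agent running this algorithm needs to know neither the size nor the age of the network, so a new sensor can be switched on at any time. We ask how far the convergence theorem extends when this keeps happening. If $m(t)$ is the number of agents at time $t$, the answer involves three conditions as $t\to\infty$:

$$
\text{(G0)}\ \ \frac{m(t+1)}{m(t)}\to1,\qquad
\text{(G1)}\ \ \frac{m(t)}{\log t}\to\infty,\qquad
\text{(G2)}\ \ \frac{m(t)}{\log t\,\log\log t}\to\infty .
$$

We consider connected networks of bounded degree with reliabilities bounded below, and i.i.d. Lipschitz convex objectives on a compact set. In this setting, (G0) and (G1) make the network-averaged error vanish in expectation, while (G0) and (G2) make it vanish almost surely. Both statements are equivalences when the gaps between arrivals are nondecreasing or bounded. No assumption is made on the mixing time, so the network may grow faster than information crosses it.

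The positive and negative results have a common cause. The stepsizes of an agent that joins at time $t$ add up to about $\log t$ before they become comparable with those of the oldest agents. This large total repairs the damage done by arbitrary starting points, which a common stepsize of order $1/t$ cannot do (Section VI). But when $m(t)=O(\log t)$, it lets one newcomer pull the whole network toward its own minimizer. When $m(t)$ is of order $\log t\log\log t$, occasional runs of similar newcomers do the same.

Later analyses of broadcast-type methods, such as the central limit theorem of [15], keep the set of agents fixed. In the literature on open networks, Hendrickx and Martin [8] analyze all-to-all gossip averaging in a growing population, and [14] gives lower bounds for averaging when agents are replaced. For optimization, the available guarantees concern stability [9], regret [10], or convergence under regularity conditions that include a warm start for newcomers [4]. Those three works allow departures, which we do not. Averaging of i.i.d. values on large fixed graphs is studied in [5]. Lepsveridze and Mossel [12] find a sharp convergence threshold for a different growing system, in which each new term averages the earlier ones. We know of no earlier necessary and sufficient growth condition for a distributed subgradient method.

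The main new tool is Lemma 3. It says that, for all arrival times and all admissible graphs, update-count stepsizes erase nearly all of the influence of initial states, except those of recent arrivals. We combine it with several known ideas: Nash's heat kernel argument [16] (see [3] for growing graphs), perturbed Lyapunov functions [11], the control of broadcast fluctuations by dissipated disagreement [7], and long runs in the spirit of Erdős and Rényi [6].

Section II gives the model, and Section III states the auxiliary estimates. Section IV proves convergence, and Section V proves the matching lower bounds. Section VI contains examples, and Section VII concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Pi_X$ for projection on $X$, and $\chi_E$ for the indicator of $E$. Logarithms are natural. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the parameters $\beta,d,p,X,C_f,\nu$ introduced below.

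## II. PROBLEM, ALGORITHM AND ASSUMPTIONS

Agents $1,2,\ldots$ arrive at deterministic times $0=\tau_1=\tau_2\le\tau_3\le\cdots$, with $\tau_i\to\infty$. The *gaps* are $\Delta_i=\tau_{i+1}-\tau_i$. We let $V(t)=\{i:\tau_i\le t\}$ and $m(t)=|V(t)|$. Sums over agents at time $t$ run over $V(t)$.

Agent $i$ holds a convex function $f_i$ drawn from a common population. The problem is to

$$
\text{minimize }\ F(x)=\mathsf E[f_1(x)]\quad\text{subject to }x\in X. \tag{1}
$$

We denote its optimal value by $F^*$ and its optimal set by $X^*$.

### A. Broadcast Optimization Algorithm

The agents are the vertices of a deterministic undirected graph. A link $\{i,j\}$ has reliability $p_{ij}=p_{ji}$. We set $p_{ij}(t)=p_{ij}$ if $\{i,j\}$ is a link with both ends in $V(t)$, and $p_{ij}(t)=0$ otherwise.

Each present agent $j$ broadcasts at the ticks of an independent Poisson clock of rate 1. Each agent $i$ hears the broadcast independently with probability $p_{ij}(t)$. If it does, it increases its counter $\Gamma_i$ by one and performs the update of [17]:

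$$
v=(1-\beta)x_i+\beta x_j,\qquad x_i\leftarrow\Pi_X\Big[v-\frac1{\Gamma_i}\big(\nabla f_i(v)+\epsilon\big)\Big]. \tag{2}
$$

Here $\beta\in(0,1)$, $\nabla f_i(v)$ is a subgradient, and $\epsilon$ is a random error. Every agent arrives with $\Gamma_i=0$.

The newest agent can be anywhere in $X$, so we measure the error by the network average

$$
e(t)=\frac1{m(t)}\sum_i\operatorname{dist}(x_i(t),X^*)^2 . \tag{3}
$$

### B. Assumptions

*Assumption 1:* Every agent has at most $d$ neighbors, and every agent $i\ge2$ has a neighbor $j<i$. Every link has reliability at least $p>0$.

In particular, the graph on $V(t)$ is always connected.

*Assumption 2:* The set $X\subset\mathbb R^n$ is nonempty, compact and convex. The $f_i$ are i.i.d. random convex functions on an open set containing $X$, with integrable values. They are independent of the clocks and link failures. Their subgradients on $X$ have norm at most $C_f$.

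*Assumption 3:* The starting point $x_i(\tau_i)\in X$ may depend arbitrarily on the past. Given the past, the broadcaster and the set of receivers, each error in (2) has mean zero and second moment at most $\nu^2$. The past includes all the functions $f_i$, and is independent of future ticks and link failures.

By the law of large numbers and the common Lipschitz bound, $\frac1m\sum_{i\le m}f_i\to F$ uniformly on $X$ with probability 1. Hence the minimizers of the current sum of objectives approach $X^*$ at any growth rate. The failures in Section V are therefore due to the algorithm.

Our processes are bounded on bounded time intervals. They are absolutely continuous except for jumps at broadcasts and arrivals. The *drift* of such a process is its time derivative plus the sum, over possible broadcasts, of the rate times the conditional mean jump. Subtracting the arrival jumps and the integrated drift leaves a martingale. The *variance rate* is the corresponding sum of conditional mean squared jumps.

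## III. PRELIMINARIES

Assumption 1 holds throughout this section. The lemmas are proved in the Appendix.

### A. Update Counts

Agent $i$ updates at rate $\gamma_i(t)=\sum_jp_{ij}(t)\in[p,d]$. Thus $\Gamma_i(t)$ is Poisson with mean $\Lambda_i(t)=\int_{\tau_i}^t\gamma_i$. Define

$$
\alpha_i(t)=\frac1{1+\Gamma_i(t-)},\qquad a_i(t)=\frac{\gamma_i(t)}{1+\Lambda_i(t)},\qquad r_i=|\gamma_i\alpha_i-a_i|+\alpha_i^2 .
$$

The next stepsize of agent $i$ is $\alpha_i$, and $a_i\le d$ is a deterministic substitute for $\gamma_i\alpha_i$. We have

$$
\frac{c}{1+t-\tau_i}\le a_i(t)\le\frac{C}{1+t-\tau_i},\qquad
A(t):=\sum_i\int_{\tau_i}^ta_i\le Cm(t)\log(1+t). \tag{4}
$$

*Lemma 1:* We have $\mathsf E[r_i(t)^2]^{1/2}\le C(1+t-\tau_i)^{-3/2}$. For $K\ge1$, the variables $R_i=\int_{\tau_i+K}^\infty r_i$ satisfy $\mathsf E[R_i]\le CK^{-1/2}$. Moreover, with probability 1,

$$
\limsup_{m\to\infty}\frac1m\sum_{i\le m}R_i\le CK^{-1/2}.
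$$

### B. A Random Walk on the Growing Network

Let $L(t)$ be the Laplacian with weights $p_{ij}(t)$, and put $\mathcal E_t(z)=z^TL(t)z$. Consider the walk that jumps from $i$ to $j$ at rate $\beta p_{ij}(t)$. Let $P(s,i;t,j)$ be its probability of being at $j$ at time $t$ when started at $i\in V(s)$ at time $s$. The rates are symmetric, so $\sum_{i\in V(s)}P(s,i;t,j)\le1$.

*Lemma 2:* For $s\le t$, we have $P(s,i;t,j)\le C\big((1+t-s)^{-1/2}+1/m(t/4)\big)$.

Now fix $\sigma\in(0,1]$, and kill the walk at rate $\sigma a_i(t)$ while it is at $i$. Let $Q\le P$ be the resulting kernel. For a horizon $T$, let $\rho_i(t)=\sum_jQ(t,i;T,j)$ be the probability of surviving until $T$. It is nonincreasing in $T$, and it solves

$$
\dot\rho_i=\beta[L\rho]_i+\sigma a_i\rho_i,\qquad\rho_i(T)=1. \tag{5}
$$

Integrate the derivatives of $\sum_i\rho_i$ and $\sum_i\rho_i^2$. Arrivals only increase these sums, so

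$$
\sigma\sum_i\int_{\tau_i}^Ta_i\rho_i\le m(T),\qquad2\beta\int_0^T\mathcal E_t(\rho(t))\,dt\le m(T). \tag{6}
$$

The number $\rho_i(\tau_i)$ will bound the influence of the starting point of agent $i$.

*Lemma 3:* For every $\varepsilon>0$ there is $K_0=K_0(\varepsilon,\sigma,\beta,d,p)$ such that, for all arrival times and all $T\ge K_0$,

$$
\sum_{i\in V(T)}\rho_i(\tau_i)\le\varepsilon\,m(T)+m(T)-m(T-K_0).
$$

In particular, the left side is $o(m(T))$ under (G0).

### C. Averaging of the Objectives

Let $\xi_1,\xi_2,\ldots$ be bounded i.i.d. random vectors with mean zero, and let $K\ge1$. Define auxiliary vectors $y_i(t)$ by $y_i(\tau_i)=0$ and

$$
\dot y_i=\beta\sum_jp_{ij}(t)(y_j-y_i)-\sigma a_iy_i+a_i\,\xi_i\,\chi_{\{t\ge\tau_i+K\}}. \tag{7}
$$

Put $Y(T)=\sum_i\int_{\tau_i}^T\rho_ia_i\|y_i\|$, where $\rho$ has horizon $T$. In the next lemma, $C$ may depend on $\sigma$ and on the bound for $\|\xi_i\|$, but not on $K$.

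*Lemma 4:* We have $\|y_i(t)\|\le C$ for all $i$ and $t$. Furthermore:

(a) Under (G1), $\limsup_{T\to\infty}\mathsf E[Y(T)]/m(T)\le CK^{-1/6}$.

(b) Under (G2), $\limsup_{T\to\infty}Y(T)/m(T)\le CK^{-1/6}$ with probability 1.

## IV. CONVERGENCE RESULTS

The analysis in [17] compares each iterate with the network average. That comparison is unavailable when the network grows faster than it mixes. We use instead a function of each agent's own state, corrected by $y_i$. In this section, constants may also depend on $\delta$ and on the law of $f_1$, but never on $K$ or $T$.

*Lemma 5:* Let Assumptions 1–3 hold, and let $\delta\in(0,1)$. There are a number $\sigma\in(0,1]$, bounded i.i.d. mean-zero vectors $\xi_i=\xi(f_i)$, a function $h$, and constants $c_1>0$ and $C_1\ge1$ with the following properties. For every $K\ge1$, with $y_i$ given by (7) and $h_i=h(x_i,y_i)$:

(a) We have $\operatorname{dist}(x_i,X^*)^2-\delta\le h_i\le C_1$, and $h(\cdot,y_i)$ is $C_1$-Lipschitz on $X$.

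(b) The drift of $h_i$ is at most

$$
\beta\sum_jp_{ij}(t)(h_j-h_i)-\sigma a_ih_i+s_i-c_1\sum_jp_{ij}(t)\|x_i-x_j\|^2, \tag{8}
$$

where

$$
s_i=2\sigma\delta a_i+C_1\big(a_i\|y_i\|+r_i\chi_{\{t\ge\tau_i+K\}}+\chi_{\{t<\tau_i+K\}}\big).
$$

*Proof:* Fix $x^*\in X^*$ and $\kappa\in(0,1]$ with $\kappa\operatorname{diam}(X)^2\le\delta/2$. For $x\in X$, put

$$
\varphi(x)=\operatorname{dist}(x,X^*)^2+\kappa\|x-x^*\|^2,
$$

$$
D_i(x)=2\big(f_i(x)-f_i(\Pi_{X^*}x)\big)+2\kappa\big(f_i(x)-f_i(x^*)\big).
$$

The $D_i$ are uniformly bounded and Lipschitz, with mean $D=2(1+\kappa)(F-F^*)$. If $\varphi(x)\ge\delta$, then $\operatorname{dist}(x,X^*)^2\ge\delta/2$. By compactness, there is therefore $\sigma\in(0,1]$ with

$$
D\ge\sigma(\varphi-\delta)\quad\text{on }X. \tag{9}
$$

Choose smooth functions $\Phi_1,\ldots,\Phi_N\ge0$ that sum to 1 on $X$, with $\Phi_l$ supported in a small ball around a point $z_l\in X$. Let $\xi_i\in\mathbb R^N$ have coordinates $D_i(z_l)-D(z_l)$. If the balls are small enough, then

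$$
|\xi_i^T\Phi(x)-D_i(x)+D(x)|\le\sigma\delta\quad\text{on }X. \tag{10}
$$

For $\eta\in(0,\delta]$ and $B>0$ to be chosen, define

$$
h(x,y)=\varphi(x)+\psi(x,y)+B\|y\|^2,\qquad\psi(x,y)=\sum_l\eta\sin([y]_l/\eta)\,\Phi_l(x).
$$

Part (a) holds because $|\psi|\le\eta$ and the $y_i$ are bounded. For bounded $y$, each of $|h-\varphi|$, $\|\nabla_x\psi\|$ and $\|\nabla_yh-\Phi\|$ is at most $C\|y\|$.

We split the drift into three parts.

*Mixing.* Let $v=(1-\beta)x_i+\beta x_j$. Strong convexity gives

$$
\varphi(v)-\varphi(x_i)\le\beta\big(\varphi(x_j)-\varphi(x_i)\big)-\kappa\beta(1-\beta)\|x_i-x_j\|^2 .
$$

The $xx$, $xy$ and $yy$ second derivatives of $\psi$ are $O(\eta)$, $O(1)$ and $O(1/\eta)$, respectively. Taylor expansion at $(x_i,y_i)$ thus gives a constant $C_2$, independent of $\eta$, such that

$$
\begin{aligned}
&\psi(v,y_i)-\psi(x_i,y_i)+\beta\nabla_y\psi(x_i,y_i)^T(y_j-y_i)\\
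&\quad\le\beta\big(\psi(x_j,y_j)-\psi(x_i,y_i)\big)+C_2\big(\eta\|x_i-x_j\|^2+\eta^{-1}\|y_i-y_j\|^2\big).
\end{aligned}
$$

Also, $2y_i^T(y_j-y_i)=\|y_j\|^2-\|y_i\|^2-\|y_i-y_j\|^2$. Set $c_1=\kappa\beta(1-\beta)/3$, take $\eta\le c_1/C_2$, and set $B=C_2/(\beta\eta)$. Combining the three relations gives

$$
h(v,y_i)-h_i+\beta\nabla_yh(x_i,y_i)^T(y_j-y_i)\le\beta(h_j-h_i)-2c_1\|x_i-x_j\|^2. \tag{11}
$$

Summed with the rates $p_{ij}(t)$, this accounts for the move from $x_i$ to $v$ and for the first term of (7).

*Subgradient step.* Let $x^+$ be the result of (2). Apply nonexpansiveness of $\Pi_X$ and the subgradient inequality, with the reference points $\Pi_{X^*}v$ and $x^*$. The conditional mean of $\varphi(x^+)-\varphi(v)$ is then at most $-\alpha_iD_i(v)+C\alpha_i^2$. That of $\psi(x^+,y_i)-\psi(v,y_i)$ is at most $C\alpha_i\|y_i\|$. Moreover,

$$
\alpha_i|D_i(v)-D_i(x_i)|\le c_1\|x_i-x_j\|^2+C\alpha_i^2 .
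$$

After summing over $j$ and replacing $\gamma_i\alpha_i$ by $a_i$, this part of the drift is at most

$$
-a_iD_i(x_i)+Cr_i+Ca_i\|y_i\|+c_1\sum_jp_{ij}(t)\|x_i-x_j\|^2. \tag{12}
$$

*The last two terms of (7).* These contribute at most $a_i\xi_i^T\Phi(x_i)\chi_{\{t\ge\tau_i+K\}}+Ca_i\|y_i\|$.

By (9) and (10),

$$
-D_i(x_i)+\xi_i^T\Phi(x_i)\le-\sigma\varphi(x_i)+2\sigma\delta\le-\sigma h_i+2\sigma\delta+C\|y_i\|.
$$

Together with (11) and (12), this proves (8) for $t\ge\tau_i+K$. For $t<\tau_i+K$, the quantities $a_i$, $D_i$, $r_i$ and $h_i$ are bounded, so the last term of $s_i$ covers them. ∎

We can now prove convergence, for arbitrary arrival times.

*Proposition 1:* Let Assumptions 1–3 and (G0) hold.

(a) If (G1) holds, then $\mathsf E[e(t)]\to0$.

(b) If (G2) holds, then $e(t)\to0$ with probability 1.

*Proof:* Fix $\delta$, $K$ and a horizon $T$. For $t\le T$, define

$$
H_T(t)=\sum_{i\in V(t)}\Big(\rho_i(t)h_i(t)-\rho_i(\tau_i)h_i(\tau_i)-2\int_{\tau_i}^t\rho_is_i\Big).
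$$

This process starts at zero and does not jump at arrivals. By (5) and the symmetry of $L$, the terms $\dot\rho_ih_i$ cancel the contribution of the first two terms of (8). The drift of $H_T$ is therefore at most $-U$, where

$$
U=\sum_i\rho_i\Big(s_i+c_1\sum_jp_{ij}(t)\|x_i-x_j\|^2\Big).
$$

A broadcast reaches at most $d$ agents, so the jumps of $H_T$ are bounded by a constant. When $i$ hears $j$, the conditional mean squared jump of $h_i$ is at most $C(\|x_i-x_j\|^2+\alpha_i^2)$. Since $\rho_i\le1$ and $\alpha_i^2\le s_i$, the variance rate of $H_T$ is at most $CU$.

Recall that $\exp(z)\le1+z+z^2$ for $|z|\le1$. For a small $\theta>0$ independent of $T$, the drift of $\exp(\theta H_T)$ is thus at most $\exp(\theta H_T)(-\theta+C\theta^2)U\le0$. Consequently,

$$
\mathsf E[H_T(T)]\le0,\qquad\mathsf P\big(H_T(T)>\delta m(T)\big)\le\exp(-\theta\delta m(T)). \tag{13}
$$

The killed walk leaves its position or dies at rate at most $2d$. Hence $\rho_i(t)\le\exp(2dK)\rho_i(\tau_i)$ for $t\le\tau_i+K$. Using this, Lemma 5(a) and (6), we obtain

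$$
m(T)e(T)\le5\delta m(T)+H_T(T)+2C_1\Big(Y(T)+\sum_{i\le m(T)}R_i\Big)+C_K\sum_{i\le m(T)}\rho_i(\tau_i), \tag{14}
$$

where $C_K=C_1(1+2K\exp(2dK))$. The last term is $o(m(T))$ by Lemma 3.

(a) Take expectations in (14), and use (13) and Lemmas 1 and 4(a). This gives $\limsup_T\mathsf E[e(T)]\le5\delta+CK^{-1/6}$. Let $K\to\infty$, and then let $\delta\to0$.

(b) Fix $\varepsilon\in(0,1)$, and let $T$ run through the multiples of $\varepsilon$. The probabilities in (13) are summable because $m(T)/\log T\to\infty$. By the Borel–Cantelli lemma and Lemmas 1 and 4(b), we get $\limsup e(T)\le5\delta+CK^{-1/6}$ almost surely along this grid. Hence $e(T)\to0$ almost surely along the grid.

The number of broadcasts in $[T,T+\varepsilon]$ is Poisson with mean at most $\varepsilon m(T+\varepsilon)$. It exceeds $3\varepsilon m(T+\varepsilon)$ with probability at most $\exp(-\varepsilon m(T+\varepsilon))$, which is summable. So almost surely, for all large grid points $T$ and all $t\in[T,T+\varepsilon]$,

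$$
e(t)\le e(T)+\operatorname{diam}(X)^2\,\frac{(1+3d\varepsilon)\,m(T+\varepsilon)-m(T)}{m(T)} .
$$

By (G0), $\limsup_te(t)\le3d\varepsilon\operatorname{diam}(X)^2$. Let $\varepsilon\to0$ along a sequence. ∎

## V. LOWER BOUNDS ON THE ERROR

All the lower bounds come from one problem, with exact gradients:

$$
X=[-1,1],\qquad f_i(x)=\tfrac12(x-b_i)^2,\qquad x_i(\tau_i)=b_i . \tag{15}
$$

The $b_i$ are independent uniform signs, so $X^*=\{0\}$.

An update sets $x_i\leftarrow(1-\alpha_i)v+\alpha_ib_i$, and the projection is never active. The average of the iterates is therefore

$$
\bar x(t)=\sum_i\pi_i(t)b_i ,
$$

where the weights $\pi_i(t)\ge0$ depend only on the clocks and link failures. Note that $e(t)\ge\bar x(t)^2$. We first show that a few newcomers can hold a constant share of the weight.

*Lemma 6:* Let Assumption 1 hold, and let $c_0,C_0>0$ and $m\ge3$. Let $I=\{j+1,\ldots,j+k\}\subset[m,2m]$ with $1\le k\le\sqrt m$, and let $T\in[\tau_{j+k},\tau_{j+k+1})$. Suppose that $\Delta_i\ge m^{10}$ for $i\ge j$, and that

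$$
\sum_{i\in I}\int_{\tau_i}^Ta_i\ge c_0m,\qquad A(T)-A(\tau_{j+1})\le C_0m. \tag{16}
$$

Put $c_2=c_0\exp(-C_0)/4$. Then $\sum_{i\in I}\pi_i(T)\ge c_2$ with probability at least $1-Cm^{-1/3}$, where $C$ may depend on $c_0$ and $C_0$.

*Proof:* Let $z(t)$ be the run of (15) with $b_i=\chi_{\{i\in I\}}$, and put $S=\sum_iz_i$. Then $0\le z_i\le1$, and $z=0$ before $t_0=\tau_{j+1}$. Also, $\sum_{i\in I}\pi_i(T)=S(T)/m(T)\ge S(T)/(2m)$. All integrals below are over $[t_0,T]$.

The agents preceding $I$ have age at least $m^{10}$ at time $t_0$. Lemma 1 therefore gives $\mathsf E\int\sum_ir_i\le Ck$.

Mixing contributes $-2\beta(1-\beta)\mathcal E_t(z)$ to the drift of $\sum_iz_i^2$. Gradient steps contribute at most $2\sum_{i\in I}(a_i+r_i)$, and arrivals add $k$ in total. Hence

$$
\mathsf E\int\mathcal E_t(z)\le Cm. \tag{17}
$$

By symmetry, mixing contributes nothing to the drift of $S$. Let $\omega=\max_iz_i-\min_iz_i$, so that $\max_iz_i\le S/m+\omega$. The drift of $S$ is then at least

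$$
\sum_{i\in I\cap V(t)}a_i-\dot A\,\frac Sm-\dot A\,\omega-2\sum_ir_i. \tag{18}
$$

We next bound $\mathsf E\int\dot A\omega$. On each window $[\tau_i,\tau_i+m^6]$ with $i\in I$, all other present agents have age at least $m^{10}$. By (4) and $\omega\le1$, these $k$ windows contribute at most $Ck\log m$.

Outside the windows, $\dot A\le Cm/u$, where $u\ge m^6$ is the age of the youngest agent. So the integral of $\dot A^2$ over that set is at most $Ckm^{-4}$. Connectivity gives $\omega^2\le2m\mathcal E_t(z)/p$, and hence $\mathsf E\int\omega^2\le Cm^2$ by (17). By the Cauchy–Schwarz inequality, that set contributes at most $C$.

Finally, the variance rate of $S$ is at most $C(\mathcal E_t(z)+\sum_ir_i)$. So the martingale part of $S$ has variance at most $Cm$.

Multiply $S$ by the deterministic factor $\exp((A(t)-A(t_0))/m)\in[1,\exp(C_0)]$, which removes the second term of (18). Arrivals only increase $S$, so (16) gives

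$$
\exp(C_0)\,S(T)\ge c_0m-Z,\qquad\mathsf E|Z|\le C(\sqrt m+k\log m)\le Cm^{2/3}.
$$

Markov's inequality, applied to the event $|Z|>c_0m/2$, completes the proof. ∎

*Proposition 2:* Consider problem (15) on any network satisfying Assumption 1.

(a) If (G0) fails, then $\limsup_t\mathsf E[e(t)]>0$.

(b) If the gaps are nondecreasing and (G1) fails, then $\limsup_t\mathsf E[e(t)]>0$.

(c) If the gaps are nondecreasing and (G2) fails, then $\limsup_te(t)>0$ with probability 1.

*Proof:* Constants in this proof may depend on the arrival times.

(a) There are arbitrarily large $t$ with $m(t)\le(1-c)m(t+1)$. An agent arriving in $(t,t+1]$ has not updated by time $t+1$ with probability at least $\exp(-d)$, and in that case $x_i^2=1$. Thus $\mathsf E[e(t+1)]\ge c\exp(-d)$.

For (b) and (c), write $\ell_m=\log\tau_m$. Since the gaps are nondecreasing and $\tau_1=0$,

$$
\tau_{j+1}-\tau_i\ge\frac{j+1-i}{j}\,\tau_{j+1}\qquad\text{for }i\le j. \tag{19}
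$$

(b) As (G1) fails, there is $\lambda>0$ with $\ell_m\ge\lambda m$ for infinitely many $m$. For large such $m$, relation (19) gives $\Delta_i>\exp(\lambda m/2)$ for all $i\ge m-1$.

Take $I=\{m\}$ and $T=\tau_m+\exp(\lambda m/2)$. By (4), the integral of $a_m$ over $[\tau_m,T]$ lies between $cm$ and $Cm$. The age of each earlier agent at most doubles on this interval, so its integral is at most $C$. Lemma 6 applies, and

$$
\mathsf E[e(T)]\ge\mathsf E[\bar x(T)^2]\ge\mathsf E[\pi_m(T)^2]\ge c_2^2/2 .
$$

(c) We first find infinitely many $m$, each with a family $\mathcal I_m$ of disjoint blocks, such that

$$
\sum_{I\in\mathcal I_m}2^{-|I|}\ge\tfrac12. \tag{20}
$$

The blocks in a family will have equal size, and will satisfy the hypotheses of Lemma 6 with fixed $c_0$ and $C_0$. If $\limsup_m\ell_m/m>0$, the single blocks from part (b) suffice.

Suppose instead that $\ell_m/m\to0$. As (G2) fails, there is $\lambda>0$ with $\ell_m\ge\lambda m/\log m$ for infinitely many $m$. If such an $m$ has $\ell_{2m}>4\ell_m$, replace it by $2m$. This preserves the lower bound and at least doubles $\ell_m/m$, so the replacements stop. Hence infinitely many $m$ satisfy

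$$
\ell_m\ge\lambda m/\log m,\qquad\ell_{2m}\le4\ell_m .
$$

For large such $m$, put $k=\lfloor\lambda m/\ell_m\rfloor$. Then $\lambda m/(2\ell_m)\le k\le\log m$. Starting at agent $m$, form $\lfloor m/k\rfloor$ consecutive blocks $I=\{j+1,\ldots,j+k\}$. Their increments $\ell_{j+k+1}-\ell_{j+1}$ sum to at most $3\ell_m\le6\lambda\lfloor m/k\rfloor$.

Let $\mathcal I_m$ consist of the blocks whose increment is at most $12\lambda$. It contains at least half of the blocks. Since $2^{-k}\ge m^{-\log2}$, relation (20) holds for large $m$.

For each block, let $T$ be the midpoint of $[\tau_{j+k},\tau_{j+k+1}]$. By (4), (19) and $j^j/j!\le\exp(j)$,

$$
\begin{aligned}
\sum_{i\in I}\int_{\tau_i}^Ta_i&\ge ck\big(\ell_{j+1}-\log(2j)\big),\\
A(T)-A(\tau_{j+1})&\le Ck\,\ell_{j+k+1}+Cj\big(1+\ell_{j+k+1}-\ell_{j+1}\big).
\end{aligned} \tag{21}
$$

Thus (16) holds for the blocks in $\mathcal I_m$. The gap condition holds because $\Delta_{m-1}\ge\tau_m/m\ge m^{10}$. This completes the construction.

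In either case, pass to a subsequence of $m$ for which the intervals $[m,2m]$ are disjoint and $\sum m^{-1/3}<\infty$. Call a block *heavy* if $\sum_{i\in I}\pi_i(T)\ge c_2$. By Lemma 6, Markov's inequality and the Borel–Cantelli lemma, almost surely at least half of the blocks in $\mathcal I_m$ are heavy for all large $m$. By (20), the sum of $2^{-|I|}$ over the heavy blocks is then infinite.

Condition on the clocks and link failures. For a heavy block $I=\{j+1,\ldots,j+k\}$, consider the event that all its signs equal the sign of $\sum_{i\le j}\pi_i(T)b_i$, taken as $+1$ if this sum is zero. The event is determined by $b_1,\ldots,b_{j+k}$, and it has probability $2^{-k}$ given $b_1,\ldots,b_j$. These events are therefore independent, and infinitely many of them occur. On each of them, $e(T)\ge\bar x(T)^2\ge c_2^2$. ∎

Bounded gaps imply (G1) and (G2). Also, $e(t)$ is bounded, so almost sure convergence implies convergence in expectation. Propositions 1 and 2 thus give the following characterization.

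*Corollary 1:* Fix $\beta\in(0,1)$ and a network satisfying Assumption 1 whose gaps are nondecreasing or bounded.

(a) We have $\mathsf E[e(t)]\to0$ for every problem satisfying Assumptions 2 and 3 if and only if (G0) and (G1) hold.

(b) We have $e(t)\to0$ almost surely for every such problem if and only if (G0) and (G2) hold.

## VI. EXAMPLES

The following examples hold on every graph satisfying Assumption 1.

*The two thresholds are distinct.* Let $\Delta_1=\Delta_2=0$, and let $\Delta_i=\exp(i/\log i)$ for $i\ge3$. Then $m(t)\sim\log t\log\log t$. For problem (15), $\mathsf E[e(t)]\to0$, and yet almost every run has $\limsup_te(t)>0$.

*A common stepsize of order $1/t$ fails under polynomial growth.* Replace $1/\Gamma_i$ in (2) by a deterministic $\alpha(t)\le\min\{1,\lambda/t\}$. Take $X=[0,1]$, $f_i(x)=x^2/2$, exact gradients, and $x_i(\tau_i)=1$.

The function $S=\mathsf E\sum_ix_i$ increases by 1 at each arrival, and satisfies $\dot S\ge-d\,\alpha(t)S$ in between. Hence $S(t)\ge2^{-\lambda d}(m(t)-m(t/2))$. If $m(t)\sim t^q$ with $q>0$, then $\mathsf E[e(t)]\ge(S(t)/m(t))^2$ stays away from zero. With update counts, Proposition 1 gives almost sure convergence for the same problem.

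*Convergence of the averaged objectives cannot replace the i.i.d. assumption.* Let $\tau_i=\exp(\sqrt i)-\exp(\sqrt2)$ for $i\ge2$. Then $m(t)\sim\log^2t$, so (G0) and (G2) hold. In (15), set $b_i=1$ on the blocks $\{4^s,\ldots,4^s+2^s-1\}$, and $b_i=0$ elsewhere. The averages $\frac1m\sum_{i\le m}f_i$ converge uniformly to $x^2/2$.

By (21), Lemma 6 applies to these blocks with $m=4^s$ for large $s$. At the corresponding times, $\bar x(T)\ge c_2$ with probability tending to 1. A vanishing fraction of the agents thus repeatedly moves the network away from the optimum.

## VII. CONCLUSIONS

We have determined how far the convergence theorem for the broadcast algorithm extends to growing bounded-degree networks with i.i.d. objectives. Under Assumptions 1–3, and for nondecreasing or bounded gaps, almost sure convergence of the averaged error is guaranteed exactly when $m(t+1)/m(t)\to1$ and $m(t)$ grows faster than $\log t\log\log t$. For convergence in expectation, the lower threshold is $\log t$. Within this class, the thresholds do not depend on the topology, the reliabilities or the mixing weight.

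Our sufficiency proof gives no useful rate, and it concerns the network average rather than a fixed agent. We proved the necessity of (G1) and (G2) only for nondecreasing gaps. Unbounded degrees and departures are not covered.

## APPENDIX

*Proof:* **Lemma 1.** Let $\Gamma$ be Poisson with mean $\Lambda$. Then

$$
\mathsf E[(1+\Gamma)^{-4}]\le24\,\mathsf E\Big[\frac1{(\Gamma+1)(\Gamma+2)(\Gamma+3)(\Gamma+4)}\Big]\le\frac{24}{\Lambda^4},
$$

and $\mathsf E[(\Gamma-\Lambda)^4]=\Lambda+3\Lambda^2$. Since $\alpha_i\le1$, we get $\mathsf E[\alpha_i^4]\le C(1+\Lambda_i)^{-4}$. Also, $|\gamma_i\alpha_i-a_i|=a_i\alpha_i|\Gamma_i(t-)-\Lambda_i|$. The first claim follows from the Cauchy–Schwarz inequality and $\Lambda_i\ge p(t-\tau_i)$.

Minkowski's inequality now gives $\mathsf E[R_i^2]\le C/K$. The variables $R_i$ and $R_j$ are independent unless $i$ and $j$ have a common neighbor. Hence $\sum_{i\le m}R_i$ has variance at most $Cm/K$. Chebyshev's inequality and the Borel–Cantelli lemma give the last claim along powers of 2. It extends to all $m$ because $R_i\ge0$. ∎

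*Proof:* **Lemma 2.** Let $z\ge0$ be a vector on $V(u)$ with $\sum_iz_i\le1$ and $\|z\|^2\ge4/m(u)$. Put $\mu=\max_iz_i$, so that $\mu\ge\|z\|^2$. At most $2/\mu<m(u)$ coordinates are at least $\mu/2$. So some path with at most $2/\mu$ links leads from a maximizer to a coordinate below $\mu/2$. The Cauchy–Schwarz inequality along this path gives

$$
\mathcal E_u(z)\ge p\mu^3/8\ge p\|z\|^6/8. \tag{22}
$$

Let $u_0=(s+t)/2$. For $z(u)=P(s,i;u,\cdot)$, we have $\frac{d}{du}\|z\|^2=-2\beta\mathcal E_u(z)$. On the interval $[s+(t-s)/4,u_0]$, we have $m(u)\ge m(t/4)$. By (22), either $\|z(u_0)\|^2\le4/m(t/4)$, or $\|z\|^{-4}$ increases at rate at least $\beta p/2$ throughout this interval. In both cases,

$$
\|z(u_0)\|^2\le C\big((1+t-s)^{-1/2}+1/m(t/4)\big).
$$

The same argument applies to $P(u,\cdot\,;t,j)$ as $u$ decreases from $t$ to $u_0$, since passing an arrival time only deletes coordinates. The probability $P(s,i;t,j)$ is the inner product of these two vectors at time $u_0$, and the claim follows. ∎

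*Proof:* **Lemma 3.** By (6), $\rho_i$ is small at most ages of agent $i$, measured on a logarithmic scale. We transfer this to age zero. The cost of the transfer is expressed by a flow, and flows at widely separated time scales turn out to be almost orthogonal.

Put $M=m(T)$ and $W=V(T-K_0)$, with $K_0$ to be chosen. Orient the links inside $V(T)$. For a link $g=(j,l)$, let $[\nabla_sz]_g=\sqrt{p_{jl}(s)}\,(z_j-z_l)$. Then $\|\nabla_sz\|^2=\mathcal E_s(z)\le2d\|z\|^2$.

Let $q^i(s)=P(\tau_i,i;s,\cdot)$ for $s\ge\tau_i$, and $q^i(s)=0$ before. For scalars $\zeta_i$, consider $z(s)=\sum_i\zeta_iq^i(s)$. Between arrivals it solves $\dot z=-\beta Lz$. At time $\tau_i$, its $i$th coordinate jumps from $0$ to $\zeta_i$. Therefore,

$$
\|z(t)\|^2+2\beta\int_0^t\|\nabla_sz(s)\|^2ds\le\sum_i\zeta_i^2. \tag{23}
$$

Fix a smooth $w\ge0$ supported in $[1,2]$ with integral 1. For $1\le u\le K_0/2$, put $w_u(s)=w(s/u)/u$ and

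$$
J_u(t)=\sum_{i\in W}w_u(t-\tau_i)\int_{\tau_i}^t\nabla_sq^i(s)\,ds .
$$

A link keeps its weight once it is present. Since also $Q\le P$, for $\tau_i\le t\le T$ we have

$$
\rho_i(\tau_i)\le q^i(t)^T\rho(t)=\rho_i(t)-\beta\int_{\tau_i}^t(\nabla_sq^i(s))^T\nabla_t\rho(t)\,ds .
$$

Multiply by $w_u(t-\tau_i)$, integrate over $t$, and sum over $W$:

$$
\sum_{i\in W}\rho_i(\tau_i)\le\sum_{i\in W}\int_{\tau_i}^Tw_u(t-\tau_i)\rho_i(t)\,dt-\beta\int_0^TJ_u(t)^T\nabla_t\rho(t)\,dt. \tag{24}
$$

We need three estimates on $J_u$.

First, fix $t$ and apply (23) with $\zeta_i=w_u(t-\tau_i)\chi_{\{i\in W\}}$. The resulting $z(s)$ vanishes for $s<t-2u$. By the Cauchy–Schwarz inequality, $\|J_u(t)\|^2\le(u/\beta)\sum_{i\in W}w_u(t-\tau_i)^2$. Hence

$$
\int_0^T\|J_u\|^2\le CM. \tag{25}
$$

Second, $\dot J_u(t)$ is a sum of two terms. One is $J_u(t)$ with $w_u$ replaced by its derivative. By the same argument, its squared norm integrates to at most $CM/u^2$. The other is $\nabla_tz(t)$, whose squared norm integrates to at most $CM/u$ by (23). Since $J_u(0)=0$,

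$$
\sum_g\sup_t[J_u(t)]_g^2\le2\Big(\int\|J_u\|^2\int\|\dot J_u\|^2\Big)^{1/2}\le CMu^{-1/2}.
$$

There are at most $dM$ links, so

$$
\sum_g\sup_t|[J_u(t)]_g|\le CMu^{-1/4}. \tag{26}
$$

Third, let $G$ be the adjacency matrix on $V(T)$. We have $\dot q^i\le Gq^i$ coordinatewise. So $q^i_j(\tau_i+s)\le[\exp(sG)]_{ji}$, and the sum of these bounds over $i$ is at most $\exp(ds)$. For every link $g$, it follows that

$$
\int_0^T|[J_u(t)]_g|\,dt\le4u\exp(2du). \tag{27}
$$

By (26) and (27),

$$
\Big|\int_0^TJ_u^TJ_{u'}\Big|\le CMu\exp(2du)\,(u')^{-1/4}.
$$

Given an integer $k$, choose $1=u_1<\cdots<u_k$ with $u_{l+1}>2u_l$, growing so quickly that this bound is at most $M/k$ for all pairs $u<u'$ among them. The choice depends only on $k,\beta,d,p$. Set $K_0=2u_k$. With (25), we get

$$
\int_0^T\Big\|\frac1k\sum_lJ_{u_l}\Big\|^2\le\frac{CM}k .
$$

The functions $w_{u_l}$ have disjoint supports, so (4) gives $\sum_lw_{u_l}(t-\tau_i)\le Ca_i(t)$. Average (24) over the $k$ scales, and use both bounds in (6):

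$$
\sum_{i\in W}\rho_i(\tau_i)\le CM\Big(\frac1{\sigma k}+\frac1{\sqrt k}\Big).
$$

This is at most $\varepsilon M$ for large $k$. Each agent outside $W$ contributes at most 1. ∎

*Proof:* **Lemma 4.** Solving (7) gives $y_i(t)=\sum_jw_{ij}(t)\xi_j$, with the deterministic weights

$$
w_{ij}(t)=\int_{\tau_j+K}^ta_j(s)\,Q(s,j;t,i)\,ds,
$$

taken as zero if $t<\tau_j+K$. When every $\xi_j$ is replaced by 1, the constant $1/\sigma$ is a supersolution of (7). Thus $\sum_jw_{ij}\le1/\sigma$, which bounds $\|y_i\|$.

(a) For $u\ge K$, we have

$$
\int_0^u\frac{ds}{(1+s)\sqrt{1+u-s}}\le\frac{C\log(2+u)}{\sqrt{1+u}}\le CK^{-1/3}.
$$

By (4) and Lemma 2, it follows that

$$
\mathsf E\|y_i(t)\|^2\le C\max_jw_{ij}(t)\le C\Big(K^{-1/3}+\frac{\log(1+t)}{m(t/4)}\Big).
$$

Under (G1), there is $t_0$ such that $\mathsf E\|y_i(t)\|\le CK^{-1/6}$ for all $t\ge t_0$ and all $i$. By (6), $\mathsf E[Y(T)]\le CK^{-1/6}m(T)+CA(t_0)$, which proves (a).

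(b) We use McDiarmid's inequality [13]. It states that if a function of independent variables changes by at most $b_j$ when its $j$th argument is changed, then it exceeds its mean by $s$ with probability at most $\exp(-2s^2/\sum_jb_j^2)$.

For $Y(T)$ as a function of the $\xi_j$, we can take $b_j=C\sum_i\int_{\tau_i}^T\rho_ia_iw_{ij}$. Relation (6) gives $\sum_jb_j\le Cm(T)$. The quantity $\sigma\int_s^T\sum_ia_i(t)Q(s,j;t,i)\,dt$ is a probability of being killed, so it is at most 1. Hence $b_j\le C\int_{\tau_j}^Ta_j\le C\log T$ for $T\ge3$. For $\varepsilon\in(0,1)$, we obtain

$$
\mathsf P\big(Y(T)>\mathsf E[Y(T)]+\varepsilon m(T)\big)\le\exp\big(-c\varepsilon^2m(T)/\log T\big). \tag{28}
$$

Define a grid by $T_0=3$ and $A(T_{s+1})=A(T_s)+\varepsilon m(T_s)$. Then $T_s\to\infty$. Since $\rho$ is nonincreasing in the horizon,

$$
Y(T)\le Y(T_s)+C\varepsilon m(T_s)\qquad\text{for }T\in[T_s,T_{s+1}]. \tag{29}
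$$

Group the grid points by the integers $k,l$ with $2^k\le m(T_s)<2^{k+1}$ and $2^l\le\log T_s<2^{l+1}$. Within a group, the values $A(T_s)$ are at most $C2^{k+l}$ and at least $\varepsilon2^k$ apart. So a group has at most $C2^l/\varepsilon$ points. At each of them, the probability in (28) is at most $\exp(-c\varepsilon^22^{k-l})$.

By (G2), for any constant $\lambda$, the nonempty groups with large $l$ have $2^{k-l}\ge\lambda l$. For large $\lambda$, the sum of $\exp(-c\varepsilon^22^{k-l})$ over these $k$ is at most $4^{-l}$. The probabilities in (28) are therefore summable along the grid. The Borel–Cantelli lemma, part (a) and (29) give $\limsup_TY(T)/m(T)\le CK^{-1/6}+C\varepsilon$ almost surely. Let $\varepsilon\to0$ along a sequence. ∎
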